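# Sharp Universal Approximation by Weakly Convex Least Squares under Uniform and Log-Concave Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Yu proved that weakly convex functions are universal approximators in the uniform norm, and proposed fitting them by least squares. We show that the population least squares fit is itself a near-best uniform approximation. For Lebesgue measure on any open convex subset of $\mathbb R^d$ and any square integrable target, its uniform error is at most $2(d+1)^{d+1}/(d+2)^d$ times the smallest error possible with the same modulus. The same holds in $L^1$, and on every bounded domain the constant is exact. For log-concave designs and $1<p<\infty$, the fit is near-best in $L^p$ with a factor independent of the dimension. For uniform designs, the best factor has order $\min\{\max(p,\frac p{p-1}),d\}$. We also prove dimension-free bounds for population least absolute deviations under log-concave designs, covering $0<p<\infty$ and exact interpolation in the presence of outliers.

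## 1 Introduction

A function class is usually recommended for nonparametric estimation on two grounds: it contains a good approximation to every target, and a member of it can be fitted by minimizing a convenient loss. The two need not work together. Trigonometric polynomials approximate every continuous periodic function uniformly, yet their least squares fits, the Fourier partial sums, can diverge.

Sun & Yu [2019] proposed weakly convex functions, which become convex after adding a quadratic, as a relaxation of convex regression. Their Theorem 6 shows that this class is a universal approximator in the uniform norm. It gives no error bound at a given modulus, and it does not concern the function that least squares selects. Rates for specially built approximants are classical: one can use convex envelopes, as in Hyers & Ulam [1952], or sup-convolutions [Lasry & Lions, 1986]. These are not least squares fits either.

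Statistical work has settled the squared risk of convex least squares when the target is convex. For bounded convex functions on a polytope and $d\ge5$, its worst-case order is $n^{-2/d}$ [Han & Wellner, 2016; Kur et al., 2024; Wang, 2026], and other estimators do better [Kur & Putterman, 2022]. Those rates do not say how well least squares approximates a general target in other norms.

The closest results on that question concern other classes. Isotonic regression is a contraction in the uniform norm, see Yang & Barber [2019]. Least squares projections onto univariate splines of a fixed order are uniformly bounded whatever the knots [Shadrin, 2001], but this fails for linear splines on general planar triangulations [Oswald, 2008]. Wang & Shen [2012] proved a uniform Lipschitz property for univariate convex spline fits. Brown & Lucier [1994] showed that best $L^1$ polynomial approximations are near-best for $p<1$. We know of no such result for multivariate convex or weakly convex functions.

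*Our main contribution is to show that, under a uniform design on a bounded convex domain, the population least squares weakly convex fit is near-best in every $L^p$ with $1\le p\le\infty$. We find the exact constant for $p=1,\infty$ and its order for all other $p$.* For fixed $1<p<\infty$ the bound is free of the dimension and extends to all log-concave designs.

After two examples in §2 and the definitions in §3, we state the main results in §4. In §5 we treat the regularized fit, finite samples and outliers. In §6 we give the decomposition behind the results, and we conclude in §7. Longer proofs are in the appendix.

## 2 Motivating Example

Put design points at $0,\epsilon,1$ with responses $-1,1,0$. The zero function is convex and has uniform error $1$. Now fix the weights of the first two points and let the third weight tend to zero. The least squares convex fit tends to interpolate the first two responses, so convexity forces its value at $1$ up to at least $2/\epsilon-1$ in the limit. Some assumption on the design is therefore necessary.

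Even the uniform design on $(0,1)$ has a price. The function
$$f(x)=2\cdot\mathbf 1\{x<2/3\}-\tfrac83(1-x)$$
is within $1$ of an affine function. It is orthogonal to $1$ and $x$ and has sign pattern $-,+,-$, which makes its least squares convex fit zero (Appendix C). Lower $f$ by $2$ on a tiny interval next to $0$. It stays within $1$ of the same affine function, but the error of the fit approaches $8/3$. We will see that this is the worst case in dimension one.

## 3 Weakly Convex Functions

Let $\mathbb X\subseteq\mathbb R^d$ be nonempty, open and convex. For $\rho\ge0$, put
$$\mathcal W_\rho=\{g:\mathbb X\to\mathbb R\ :\ g+\rho\|\cdot\|^2\text{ is convex}\}.$$
This is the class $\mathcal{WC}_{-\rho}$ of Sun & Yu [2019]. A function is weakly convex if it belongs to some $\mathcal W_\rho$.

**Theorem 1** (Sun & Yu [2019, Theorem 6]). *The weakly convex functions in $\mathcal C_0(\mathbb X)$ are dense in $\mathcal C_0(\mathbb X)$ for the uniform norm.*

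A *log-concave design* is a probability measure $\mu$ with a log-concave density whose support has interior $\mathbb X$. A *uniform design* is normalized Lebesgue measure on a bounded $\mathbb X$. With norms taken in $L^p(\mu)$, define
$$E_\rho(f)_p=\inf_{w\in\mathcal W_\rho}\|f-w\|_p,\qquad P_\rho f=\operatorname*{argmin}_{g\in\mathcal W_\rho}\|f-g\|_2 .$$

A sequence of convex functions bounded in $L^1_{\rm loc}(\mathbb X)$ has a locally uniformly convergent subsequence. Hence $P_\rho f$ exists for $f\in L^2$, and best $L^1$ approximations exist for $f\in L^1$. The fit $P_\rho f$ is unique and is characterized by
$$\langle f-P_\rho f,\ w-P_\rho f\rangle\le0\qquad\text{for all }w\in\mathcal W_\rho\cap L^2. \tag{1}$$

The best uniform error has a classical description. Let
$$J_\rho(f)=\sup_Z\big\{f(\mathsf EZ)-\mathsf Ef(Z)-\rho\,\mathsf E\|Z-\mathsf EZ\|^2\big\},$$
where $Z$ ranges over finitely supported random vectors in $\mathbb X$.

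**Theorem 2** (classical). *If $f$ is continuous with modulus of continuity $\omega_f$, then*
$$2E_\rho(f)_\infty=J_\rho(f)\le\sup_{s\ge0}\{\omega_f(s)-\rho s^2\}.$$

Indeed, let $F=f+\rho\|\cdot\|^2$. Jensen's inequality gives $J_\rho(f)\le2\|F-h\|_\infty$ for every convex $h$. Conversely, the convex envelope of $F$ lies between $F-J_\rho(f)$ and $F$, and we shift it up by $J_\rho(f)/2$. The last inequality is immediate.

## 4 Universal Approximator

Set
$$L_d=\frac{2(d+1)^{d+1}}{(d+2)^d}.$$
Thus $L_1=8/3$, $L_2=27/8$, and $L_d\sim2d/e$ as $d\to\infty$.

**Theorem 3.** *Let $\mu$ be Lebesgue measure on $\mathbb X$, which may be unbounded. Let $\rho\ge0$, $f\in L^2$ and $p\in\{1,\infty\}$. Then $\|P_\rho f-w\|_p\le(L_d-1)\|f-w\|_p$ for all $w\in\mathcal W_\rho$. Consequently,*
$$\|f-P_\rho f\|_p\le L_d\,E_\rho(f)_p. \tag{2}$$
*For every bounded $\mathbb X$, every $\rho$ and both values of $p$, no smaller constant works in (2), even for bounded continuous $f$.*

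Combining Theorems 2 and 3, every continuous $f\in L^2$ satisfies
$$\tfrac12J_\rho(f)\le\|f-P_\rho f\|_\infty\le\tfrac12L_dJ_\rho(f). \tag{3}$$
If $f$ is also bounded and uniformly continuous, then $P_\rho f\to f$ uniformly on all of $\mathbb X$ as $\rho\to\infty$. If $f\in L^2$ is $H$-Lipschitz, the error is at most $L_dH^2/(8\rho)$.

So the least squares fit can serve as the approximant in Theorem 1 for square integrable targets, and (3) gives the order of its error for each target and modulus. Unlike the approximants in Theorem 1, the fit need not belong to $\mathcal C_0(\mathbb X)$.

Between the two endpoints the dimension disappears. Write $p'=p/(p-1)$ and $p^*=\max(p,p')$.

**Theorem 4.** *Let $\rho\ge0$ and $f\in L^2(\mu)$.*

*(a) For every log-concave design and $1<p<\infty$,*
$$\|f-P_\rho f\|_p\le4(1+p^*)\,E_\rho(f)_p .$$

*(b) For every uniform design and $1\le p\le\infty$,*
$$\|f-P_\rho f\|_p\le4\big(1+\min(p^*,d)\big)\,E_\rho(f)_p .$$

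*(c) For every uniform design and every $\rho$, the best constant in (b) is at least $c\min(p^*,d)$, where $c>0$ is universal. For $0<p<1$ no finite constant works.*

Parts (a) and (b) survive, with an extra factor $R$, if the design is reweighted by a positive function whose supremum is at most $R$ times its infimum (Appendix B).

## 5 Estimating Weakly Convex Functions

Sun & Yu [2019] choose the modulus by regularization. The population version of their estimator minimizes
$$\|f-g\|_2^2+\lambda\rho^2\qquad\text{over }\rho\ge0,\ g\in\mathcal W_\rho. \tag{4}$$

**Theorem 5.** *Let the design be uniform and let $f$ be continuous on $\overline{\mathbb X}$. Then the solution $g_\lambda$ of (4) converges to $f$ uniformly on $\mathbb X$ as $\lambda\downarrow0$.*

*Proof.* Let $\rho_\lambda$ be the selected modulus, so that $g_\lambda=P_{\rho_\lambda}f$. Theorem 2 gives $E_\rho(f)_2\to0$ as $\rho\to\infty$, hence $\|f-g_\lambda\|_2\to0$. Consider any sequence along which $\rho_\lambda\to\rho_0\in[0,\infty]$. If $\rho_0=\infty$, then $J_{\rho_\lambda}(f)\to0$ by Theorem 2. Otherwise $f\in\mathcal W_{\rho_0}$, and $J_{\rho_\lambda}(f)\le(\rho_0-\rho_\lambda)_+\operatorname{diam}(\mathbb X)^2\to0$. Apply (3). ∎

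With finitely many samples we obtain an $L^p$ oracle inequality that makes no shape assumption on the regression function.

**Theorem 6.** *Let $d\ge5$ and $\rho\geq0$. Let $(X_i,Y_i)_{i\le n}$ be iid, with $X_i$ uniform on $(0,1)^d$, $|Y_i|\le1$ and regression function $f$. Let $\hat f$ be a measurable least squares estimate over $\{g\in\mathcal W_\rho:|g|\le L_d\}$. Then for $1\le p<\infty$,*
$$\mathsf E\|\hat f-f\|_p\le4\big(1+\min(p^*,d)\big)E_\rho(f)_p+C_d\big((1+\rho)n^{-2/d}\big)^{1/\max(p,2)}.$$

The stochastic term is the usual one, and we do not improve its exponent. What is new is the first term, the best approximation error in the same norm as the loss.

By Theorem 4(c), least squares fails in the metrics that are least sensitive to outliers. Absolute loss does not.

**Theorem 7.** *Let the design be log-concave, let $f\in L^1(\mu)$, and let $g$ be any minimizer of $\|f-g\|_1$ over $\mathcal W_\rho$. Then for every $w\in\mathcal W_\rho$ and $0<p<\infty$,*
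$$\mu\{g\ne w\}\le64\,\mu\{f\ne w\},\qquad\|g-w\|_p\le72^{1/p}(1+4m)\,\|f-w\|_p,$$
*where $m=\max(p,1)$. For a uniform design one may take $m=\min\{\max(p,1),d\}$, and $p=\infty$ is allowed.*

Thus an arbitrary integrable corruption of a member of $\mathcal W_\rho$ on a set of mass $\epsilon$ changes the fit only on a set of mass at most $64\epsilon$, in every dimension.

## 6 Why Weakly Convex Functions?

The class $\mathcal W_\rho$ is a translate of the cone of convex functions. A convex function splits its domain into faces, on each of which it is affine. We show that both the fitting problem and the concavity of the design pass to the faces.

For a probability measure $\nu$, consider the inequality
$$\nu\big((1-\tau)A_0+\tau A_1\big)\ge\mathsf M\big(\nu(A_0),\nu(A_1)\big) \tag{5}$$
for $0<\tau<1$ and compact sets $A_0,A_1$ of positive measure. The measure is *log-concave* if (5) holds with $\mathsf M(a,b)=a^{1-\tau}b^\tau$. It is *$1/d$-concave* if (5) holds with the larger mean $\mathsf M(a,b)=((1-\tau)a^{1/d}+\tau b^{1/d})^d$. Log-concave designs have the first property by Prékopa's inequality. Uniform designs have the second by the Brunn–Minkowski inequality.

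**Theorem 8.** *Let $\mu$ be a log-concave design and let $g$ be convex on $\mathbb X$. For $X\sim\mu$, let $\pi$ be the law of $\nabla g(X)$ and let $\mu_y$ be the law of $X$ given $\nabla g(X)=y$. For $\pi$-almost every $y$:*

*(a) $\mu_y$ is log-concave, and it is $1/d$-concave if the design is uniform.*

*(b) If $k\in\{1,2\}$, $f\in L^k(\mu)$, and $g$ minimizes $\|f-g\|_k$ over convex functions, then*
$$\|f-g-\phi\|_{L^k(\mu_y)}\ge\|f-g\|_{L^k(\mu_y)}\qquad\text{for every convex }\phi:\mathbb X\to\mathbb R.$$

On a face, the difference between any convex competitor and $g$ is convex. Part (b) controls the upper tail of this difference, and part (a) controls its lower tail.

The theorem builds on several earlier ideas. Caravenna & Daneri [2010] proved that the conditional measures of Lebesgue measure are absolutely continuous on the faces. Concavity of conditional measures is the theme of needle and leaf decompositions [Klartag, 2017; Ciosmak, 2021]. Our proof of (a) uses a semi-discrete form of the displacement interpolation of McCann [1997]. Part (b) is a version of the sweeping conditions of Rochet & Choné [1998].

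## 7 Conclusions

Under a uniform design, population least squares realizes the universal approximation property of weakly convex functions, and its worst-case loss against the best uniform approximation is exactly the factor $L_d$. For fixed $1<p<\infty$ and any log-concave design, the corresponding loss in $L^p$ is bounded independently of the dimension. Our uniform-norm statements concern the population fit, and the finite-sample bound covers only $p<\infty$.

## References

Aurenhammer, F., Hoffmann, F., and Aronov, B. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20, 1998.

Birgé, L. and Massart, P. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, 97, 1993.

Borell, C. Convex set functions in $d$-space. *Period. Math. Hungar.*, 6, 1975.

Brown, L. G. and Lucier, B. J. Best approximations in $L^1$ are near best in $L^p$, $p<1$. *Proc. Amer. Math. Soc.*, 120, 1994.

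Caravenna, L. and Daneri, S. The disintegration of the Lebesgue measure on the faces of a convex function. *J. Funct. Anal.*, 258, 2010.

Ciosmak, K. J. Leaves decompositions in Euclidean spaces. *J. Math. Pures Appl.*, 154, 2021.

Gao, F. and Wellner, J. A. Entropy of convex functions on $\mathbb R^d$. *Constr. Approx.*, 46, 2017.

Han, Q. and Wellner, J. A. Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844, 2016.

Hyers, D. H. and Ulam, S. M. Approximately convex functions. *Proc. Amer. Math. Soc.*, 3, 1952.

Karlin, S., Proschan, F., and Barlow, R. E. Moment inequalities of Pólya frequency functions. *Pacific J. Math.*, 11, 1961.

Klartag, B. Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.*, 249, 2017.

Kur, G., Gao, F., Guntuboyina, A., and Sen, B. Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.*, 52, 2024.

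Kur, G. and Putterman, E. An efficient minimax optimal estimator for multivariate convex regression. In *COLT*, 2022.

Lasry, J.-M. and Lions, P.-L. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 1986.

McCann, R. J. A convexity principle for interacting gases. *Adv. Math.*, 128, 1997.

Oswald, P. A counterexample concerning the $L_2$-projector onto linear spline spaces. *Math. Comp.*, 77, 2008.

Rochet, J.-C. and Choné, P. Ironing, sweeping, and multidimensional screening. *Econometrica*, 66, 1998.

Shadrin, A. Yu. The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence. *Acta Math.*, 187, 2001.

Sun, S. and Yu, Y. Least squares estimation of weakly convex functions. In *AISTATS*, 2019.

van de Geer, S. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

Wang, Xingzhou. Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456, 2026.

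Wang, Xiao and Shen, J. Uniform convergence and rate adaptive estimation of a convex function. arXiv:1205.0023, 2012.

Yang, F. and Barber, R. F. Contraction and uniform convergence of isotonic regression. *Electron. J. Stat.*, 13, 2019.

## A Proof of Theorem 8

Let $g^*(y)=\sup_{x\in\mathbb X}\{\langle x,y\rangle-g(x)\}$, and put
$$\ell_y(x)=\langle x,y\rangle-g^*(y),\qquad D(x,y)=g(x)-\ell_y(x).$$
The function $D$ is nonnegative and convex in $x$, and it vanishes exactly when $y\in\partial g(x)$. After discarding a $\pi$-null set, $\mu_y$ is carried by $\{\nabla g=y\}$, where $g=\ell_y$.

**Part (a).** Fix compact sets $A_0,A_1\subset\mathbb X$ contained in a ball of radius $R$ about the origin. Fix $\tau$ and put $A_\tau=(1-\tau)A_0+\tau A_1$ and $a_i(y)=\mu_y(A_i)$. Let $K$ be a compact set of retained slopes on which $a_0,a_1\ge\theta>0$. We claim that
$$\int_K\mu_y(A_\tau)\,d\pi\ge\int_K\mathsf M(a_0,a_1)\,d\pi. \tag{6}$$

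For $y\in K$, the supremum defining $g^*(y)$ is attained in $A_0$. Hence $D(x,\cdot)$ is $2R$-Lipschitz on $K$ when $\|x\|\le R$.

Let $0<\eta<1$. Partition $K$, up to a null set, into finitely many sets $K_j$ of positive measure and diameter at most $\eta^3$. Choose $y_j\in K_j$. For $i=0,1$, put
$$S_i=A_i\cap\{\nabla g\in K\},\qquad m_{ij}=\int_{K_j}a_i\,d\pi .$$
Then $\sum_jm_{ij}=\mu(S_i)$. There are numbers $b_{ij}$ such that
$$S_{ij}=\{x\in S_i:\langle x,y_j\rangle+b_{ij}>\langle x,y_l\rangle+b_{il}\text{ for all }l\ne j\}$$
has measure $m_{ij}$ [Aurenhammer et al., 1998]. To obtain them, minimize
$$b\mapsto\int_{S_i}\max_j(\langle x,y_j\rangle+b_j)\,d\mu-\sum_jm_{ij}b_j,$$
which is differentiable and is coercive modulo constant vectors.

Among partitions of $S_i$ with masses $m_{ij}$, this one maximizes $\sum_j\int_{S_{ij}}\langle x,y_j\rangle\,d\mu$. It therefore minimizes the corresponding sum for $D$. Comparing with the partition $S_i\cap\{\nabla g\in K_j\}$ gives
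$$\sum_j\int_{S_{ij}}D(x,y_j)\,d\mu\le2R\eta^3 .$$

Let $S'_{ij}=S_{ij}\cap\{D(\cdot,y_j)\le\eta\}$. By Markov's inequality, $\sum_j\mu(S_{ij}\setminus S'_{ij})\le2R\eta^2$. Call $j$ good if $\mu(S'_{ij})\ge(1-\eta)m_{ij}$ for both $i$. Since $m_{ij}\ge\theta\pi(K_j)$, the sets $K_j$ with $j$ not good have total measure at most $4R\eta/\theta$.

For good $j$, put $C_j=(1-\tau)S'_{0j}+\tau S'_{1j}$. On $C_j$, the index $j$ is the unique maximizer of $\langle x,y_l\rangle+(1-\tau)b_{0l}+\tau b_{1l}$ over $l$. So these sets are disjoint. By convexity of $D(\cdot,y_j)$, they lie in
$$N_\eta=\{x\in A_\tau:\min_{y\in K}D(x,y)\le\eta\}.$$
The mean $\mathsf M$ is increasing, concave and homogeneous of degree one. Inequality (5) for $\mu$, extended by inner regularity, and Jensen's inequality give
$$\mu(C_j)\ge(1-\eta)\mathsf M(m_{0j},m_{1j})\ge(1-\eta)\int_{K_j}\mathsf M(a_0,a_1)\,d\pi .$$
Summing over good $j$,
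$$\mu(N_\eta)\ge(1-\eta)\int_K\mathsf M(a_0,a_1)\,d\pi-4R\eta/\theta .$$
As $\eta\downarrow0$, the sets $N_\eta$ decrease to $\{x\in A_\tau:\partial g(x)\cap K\ne\emptyset\}$. Since $g$ is differentiable almost everywhere, the measure of this set is the left side of (6). The claim follows.

Since $K$ and $\theta$ were arbitrary, (5) holds for almost every $\mu_y$ with $a_0(y)a_1(y)>0$. Choose one null set that serves all rational $\tau$ and all finite unions of closed rational boxes in $\mathbb X$. Decreasing intersections then give (5) for all compact sets, and upper semicontinuity of $\tau\mapsto\mu_y(A_\tau)$ gives it for all $\tau$.

**Part (b).** Put $u=f-g$. Let $\phi$ be a maximum of finitely many affine functions, and let $\chi:\mathbb R^d\to[0,1]$ be continuous. For $\epsilon>0$, the function
$$g_\epsilon(x)=\sup_y\{\ell_y(x)+\epsilon\chi(y)\phi(x)\}$$
is convex, and $|g_\epsilon-g|\le\epsilon|\phi|$.

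Suppose $g$ is differentiable at $x$. Only slopes with $D(x,y)\le\epsilon|\phi(x)|$ can improve on $y=\nabla g(x)$. These slopes form compact sets that decrease to $\{\nabla g(x)\}$ as $\epsilon\downarrow0$. Thus
$$(g_\epsilon-g)/\epsilon\to\chi(\nabla g)\phi$$
almost everywhere and in $L^k(\mu)$.

By optimality of $g$, the convex function $\epsilon\mapsto\|u-\epsilon\chi(\nabla g)\phi\|_k$ has a nonnegative right derivative at $0$. Hence $\|u-\chi(\nabla g)\phi\|_k\ge\|u\|_k$. Letting $\chi$ converge $\pi$-almost everywhere to the indicator of a Borel set $K$ gives
$$\int_K\int\big(|u-\phi|^k-|u|^k\big)\,d\mu_y\,d\pi(y)\ge0 .$$
So (b) holds for almost every $y$, simultaneously for all such $\phi$ with rational coefficients. By continuity it holds for real coefficients. Every convex function on $\mathbb X$ is an increasing limit of such maxima. Dominated convergence finishes the proof when $\phi\in L^k(\mu_y)$, and otherwise (b) is trivial. ∎

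## B Upper bounds in Theorems 3 and 4

For log-concave designs, adding $\rho\|\cdot\|^2$ to every function reduces all claims to $\rho=0$. We make this reduction in Appendices B–D and write $P=P_0$. Unbounded domains with Lebesgue measure are treated in Step 4.

For $0<p\le\infty$, put $m=\max(p,1)$ in the log-concave case and $m=\min\{\max(p,1),d\}$ in the $1/d$-concave case.

**Lemma 9.** *Let $\nu$ be a log-concave or $1/d$-concave probability measure on $\mathbb X$. Let $v$ be convex and put $F(s)=\nu\{v\le s\}$. If $t,\gamma>0$, $F(t)>0$ and $F(-t)\le e^{-\gamma}F(t)$, then*
$$\|v_-\|_{L^p(\nu)}\le t(1+2m/\gamma).$$

*Proof.* By (5) and convexity of $v$, the function $F$ is log-concave. Hence $F(-t-2ts)\le e^{-\gamma s}$ for $s\ge0$. So $v_-$ is stochastically dominated by $t+2t\xi/\gamma$, with $\xi$ standard exponential. Now use $\|\xi\|_q\le q$ for $q=\max(p,1)$.

In the $1/d$-concave case, $F^{1/d}$ is concave where it is positive. If $F(-t-2ts)>0$, then
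$$0<F(-t-2ts)^{1/d}\le F(-t)^{1/d}\big(1-s(e^{\gamma/d}-1)\big).$$
This forces $s<d/\gamma$, so $v_-\le t(1+2d/\gamma)$ almost surely. ∎

We prove that every convex $w$ satisfies
$$\|Pf-w\|_p\le\Lambda\|f-w\|_p \tag{7}$$
with a suitable $\Lambda$. The triangle inequality then gives the near-best factor $1+\Lambda$.

**Step 1: $2\le p\le\infty$.** Put $g=Pf$, $v=w-g$ and $\delta=w-f$, and assume $\delta\in L^p$. Fix a conditional measure $\nu=\mu_y$ from Theorem 8 for which $v\in L^2(\nu)$ and $\delta\in L^p(\nu)$. In Steps 1 and 2, norms refer to $\nu$, and we identify $v$ with the convex function $w-\ell_y$. Theorem 8(b) gives
$$\int(v-\delta)\phi\,d\nu\le0\qquad\text{for all convex }\phi\in L^2(\nu). \tag{8}$$

Taking $\phi=v$ yields $\|v\|_2\le\|\delta\|_2$. If $t=2\|v\|_2>0$, Chebyshev's inequality gives $F(-t)\le1/4$ and $F(t)\ge3/4$. Lemma 9 with $\gamma=1$ yields
$$\|v_-\|_p\le(2+4m)\|v\|_2\le(2+4m)\|\delta\|_p. \tag{9}$$

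For $p<\infty$, let $\chi_T(s)=s_+^{p-1}$ for $s\le T$, continued along its tangent for $s>T$. Then $\chi_T(v)$ is convex and square integrable, and $\chi_T(s)^{p'}\le s\chi_T(s)$. By (8) and Hölder's inequality,
$$I_T:=\int v\chi_T(v)\,d\nu\le\|\delta\|_p\,I_T^{1/p'}.$$
Letting $T\to\infty$ gives
$$\|v_+\|_p\le\|\delta\|_p. \tag{10}$$
The case $p=\infty$ follows by taking a limit. Adding (9) and (10), and then integrating $p$-th powers over $y$ or taking an essential supremum, proves (7) with $\Lambda=3+4m$.

**Step 2: the exact constant for $p=\infty$.** Let the design be uniform, and scale so that $|\delta|\le1$. By (9) and (10), the concave function $\psi=1-v$ is nonnegative and bounded $\nu$-almost everywhere. Let $M$ be its essential supremum. We show that $M\le L_d$, and may assume $M>0$.

Put $\zeta=\psi/M$ and $c=1/(d+2)$. Apply (8) with $\phi=c-\zeta$. Since $v-\delta=(1-\delta)-M\zeta$ and $0\le1-\delta\le2$,
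$$M\int\zeta(\zeta-c)\,d\nu\le2\int(\zeta-c)_+\,d\nu. \tag{11}$$
We claim that
$$L_d\int\zeta(\zeta-c)\,d\nu\ge2\int(\zeta-c)_+\,d\nu. \tag{12}$$
The right side is positive, so (11) and (12) imply $M\le L_d$.

To prove (12), put
$$\Gamma(s)=L_d\,s(s-c)-2(s-c)_+,\qquad I(b)=\int_0^b\Gamma'(s)(1-s)^d\,ds .$$
Direct integration gives
$$I(1)=\frac{L_d}{(d+1)(d+2)}-\frac{2(1-c)^{d+1}}{d+1}=0 .$$
For $b\le c$, monotonicity of the weight gives
$$I(b)\le L_d(1-c/2)^d\int_0^b(2s-c)\,ds\le0.$$
On $(c,1)$ the derivative $\Gamma'$ is increasing, so the maximum of $I$ over $[c,1]$ is at an endpoint. Therefore
$$\int_b^1\Gamma'(s)(1-s)^d\,ds=-I(b)\ge0\qquad(0\le b\le1). \tag{13}$$

Let $T(s)=\nu\{\zeta>s\}$. By $1/d$-concavity, $T^{1/d}$ is positive and concave on $(0,1)$. Hence $T(s)/(1-s)^d$ is nondecreasing, and so it is a nonnegative mixture of indicators of intervals $(b,1)$. By (13),
$$\int\Gamma(\zeta)\,d\nu=\int_0^1\Gamma'(s)T(s)\,ds\ge0,$$
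which is (12).

We have shown that $1-L_d\le v\le1$ almost everywhere. Since $L_d\ge2$, this proves (7) with $\Lambda=L_d-1$.

**Step 3: $1\le p<2$.** Norms refer to $\mu$ again. We show that (7) for $p'$ implies (7) for $p$ with the same constant. By approximation with increasing maxima of affine functions, we may assume $w\in L^2$.

Let $a$ be a bounded function and put $b=(P(g+\epsilon a)-g)/\epsilon$. Apply (7) for $p'$ with target $g+\epsilon a$ and competitor $g$. This gives $\|b\|_{p'}\le\Lambda\|a\|_{p'}$. Applying (1) to the two projections gives
$$\langle v-\delta,b\rangle\le0,\qquad\langle a-b,\,v-\epsilon b\rangle\le0 .$$
Consequently,
$$\langle a,v\rangle\le\langle b,\delta\rangle+\epsilon\langle a-b,b\rangle\le\Lambda\|a\|_{p'}\|\delta\|_p+\epsilon\|a\|_2^2 .$$
Let $\epsilon\downarrow0$ and take the supremum over bounded $a$ with $\|a\|_{p'}\le1$. This completes Theorem 4(a,b), and the upper bounds of Theorem 3 on bounded domains.

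**Step 4: unbounded domains in Theorem 3.** Keep the original $\rho$, and let $g_n$ be the fit on $\mathbb X_n=\mathbb X\cap\{\|x\|<n\}$. Then
$$\|f-g_n\|_{L^2(\mathbb X_n)}\le\|f-P_\rho f\|_2 .$$
A subsequence converges locally uniformly to a member of $\mathcal W_\rho$. By Fatou's lemma and uniqueness, the limit is $P_\rho f$. The bounds for $p=1,\infty$ pass to this limit. ∎

**Reweighted designs.** The proof of Theorem 8(b) uses only absolute continuity and finite second moments, so (8) and (10) persist. Each new conditional measure lies between $R^{-1}\mu_y$ and $R\mu_y$. The first inequality in (9) therefore loses at most $R^{1/p+1/2}\le R$. Step 3 is unchanged.

## C Lower bounds in Theorems 3 and 4

Translate so that $0\in\mathbb X$, and let $r(x)=\inf\{s>0:x\in s\mathbb X\}$. This function is convex. Under the uniform design it has density $ds^{d-1}$ on $(0,1)$ and is independent of $x/r(x)$.

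Suppose $u$ is a bounded function of $r$, is orthogonal to $1$ and $r$, and has sign pattern $-,+,-$. Let $\phi\in L^2$ be convex. On each ray, subtract from $\phi$ its chord through the two sign changes. The remainder has the opposite sign to $u$, so $\langle u,\phi\rangle\le0$. By (1),
$$P(\alpha+\beta r+u)=\alpha+\beta r\qquad(\alpha\in\mathbb R,\ \beta\ge0). \tag{14}$$

**Theorem 3, $p=\infty$.** Put $r_*=(d+1)/(d+2)$, so that $L_d=2(d+1)r_*^d$. The function
$$u=2\cdot\mathbf 1\{r<r_*\}-L_d(1-r)$$
is orthogonal to $1$ and $r$ and has the required signs. Hence $Pu=0$.

Choose continuous $a_j:[0,1]\to[0,2]$ with $a_j(0)=0$ and $a_j\to2\cdot\mathbf 1_{[0,r_*)}$ almost everywhere. Put $f_j=a_j(r)-L_d(1-r)$. Then $E_0(f_j)_\infty\le1$. Also $Pf_j\to0$ in $L^2$, and thus locally uniformly by convexity. Since $f_j(0)=-L_d$, we get $\liminf\|f_j-Pf_j\|_\infty\ge L_d$.

For the other cases, standardize $-r$ to have mean zero and variance one:
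$$z=\sqrt{\tfrac{d+2}d}\,(V-1),\qquad V=(d+1)(1-r).$$
Let $\chi$ be convex, nondecreasing and not affine on the range of $z$. The residual of $-\chi(z)$ after linear regression on $1,z$ is a concave function of $r$. Being orthogonal to $1$ and $r$, it changes sign twice. By (14),
$$P(-\chi(z))=-\mathsf E\chi(z)-z\,\mathsf E[z\chi(z)]. \tag{15}$$

**Theorem 3, $p=1$, and failure for $p<1$.** Let $f_j=-z_+^j/\mathsf Ez_+^j$. These functions have unit $L^1$ norm and tend to zero uniformly away from the origin. By (15), $Pf_j\to-\kappa$ uniformly, where
$$\kappa=1+z(0)z=(d+1)(d+2)(r_*-r).$$
We have $\mathsf E\kappa=1$ and $\mathsf E\kappa_+=L_d/2$, so $\|\kappa\|_1=L_d-1$. Therefore $\|f_j-Pf_j\|_1\to L_d$, while $E_0(f_j)_1\le1$.

For $p<1$, we have $E_0(f_j)_p\le\|f_j\|_p\to0$, while $\|f_j-Pf_j\|_p\to\|\kappa\|_p>0$.

**Theorem 4(c), $1\le p\le\infty$.** We have $\mu\{V\ge s\}=(1-s/(d+1))^d$, which is at least $4^{-s}$ for $0\le s\le d/2$. It follows that
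$$0\le z_-\le2,\qquad\mathsf Ez_-\ge\Big(\frac d{d+1}\Big)^{d+1}\ge\frac14,\qquad\|z_+\|_q\ge\frac{\min(q,d)}4-1 .$$
For the last inequality take $s=\min(q,d)/2$.

If $p\ge2$, take $f=-z_+=-z-z_-$. Since $-z$ is convex, $E_0(f)_p\le1$. By (15),
$$f-Pf=-z\,\mathsf Ez_-^2+\mathsf Ez_--z_-,$$
so $\|f-Pf\|_p\ge\|z_+\|_p/16-2$.

If $p<2$, take $q=\max\{2,\min(p',d)\}$ and $f=-z_+^{q-1}$. Then
$$E_0(f)_p\le\|f\|_p\le\|f\|_{q'}=\|z_+\|_q^{q-1}=:N .$$
By (15), $\|Pf\|_p\ge\frac12\|Pf-\mathsf EPf\|_1\ge N\|z_+\|_q/4$. Hence $\|f-Pf\|_p\ge N(\|z_+\|_q/4-1)$.

In both cases $f$ is not convex, and the ratio $\|f-Pf\|_p/E_0(f)_p$ is at least $\min(p^*,d)/64-3$. It is also at least $1$, which proves the claim. ∎

## D Proof of Theorem 7

Put $v=w-g$, $\delta=w-f$ and $u=v-\delta=f-g$. It suffices to prove the bounds under each conditional measure $\nu=\mu_y$ and then integrate over $y$. As before, we identify $v$ with a convex function. Differentiating Theorem 8(b) in the direction $-1$, and in the direction of an integrable convex $\phi\ge0$, gives
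$$\nu\{u<0\}\le\tfrac12,\qquad\int\phi\,d\nu\le2\int_{\{u\le0\}}\phi\,d\nu. \tag{16}$$

**Upper tail.** We first prove that
$$\nu\{v>t\}\le8\,\nu\{|\delta|>t\}\qquad(t\ge0). \tag{17}$$
Choose finitely many affine minorants $h_j$ of $v-t$, and let $A=\bigcup_j\{h_j>0\}$. Such sets exhaust $\{v>t\}$, so it suffices to bound $\nu(A)$.

A log-concave measure is a point mass or has a density on the affine hull of its support [Borell, 1975]. Work in that hull. Discard every $h_j$ with $\nu\{h_j>0\}=0$, and keep only one of any positively proportional functions. Maximize $\int(2\phi-\phi^2)\,d\nu$ over
$$\phi=\max_j\alpha_j(h_j)_+,\qquad\alpha_j\ge0 .$$
A maximizer exists by coercivity.

At a maximizer, $\phi>0$ almost everywhere on $A$. Otherwise some $j$ would have $\alpha_j=0$ and $\nu\{h_j>0,\phi=0\}>0$, and the right derivative in $\alpha_j$ would be positive.

The cells $Q_j=\{\phi=\alpha_jh_j>0\}$ are convex and overlap in null sets. Differentiating in each positive $\alpha_j$ gives
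$$\int_{Q_j}\phi^2\,d\nu=\int_{Q_j}\phi\,d\nu.$$
Conditionally on a cell of positive measure, $\phi$ is a nonnegative log-concave random variable. Its second moment is therefore at most twice its squared mean [Karlin et al., 1961], so its mean is at least $1/2$. Summing over the cells,
$$S:=\int\phi^2\,d\nu=\int\phi\,d\nu\ge\nu(A)/2 .$$

Where $\phi>0$ and $u\le0$, we have $\delta\ge v>t$. By (16) and the Cauchy–Schwarz inequality, $S\le2\sqrt{S\,\nu\{|\delta|>t\}}$. Thus $\nu(A)\le2S\le8\nu\{|\delta|>t\}$, proving (17).

**Lower tail.** Let $t_0$ be the smallest $t\ge0$ with $\nu\{|\delta|>t\}\le1/64$. Then $t_0\le64^{1/p}\|\delta\|_p$. For every $t>t_0$, (16) and (17) give
$$\nu\{v\le-t\}\le33/64,\qquad\nu\{v\le t\}\ge56/64 .$$
Since $33/56<e^{-1/2}$, Lemma 9 applies with $\gamma=1/2$. Letting $t\downarrow t_0$ yields $\|v_-\|_p\le(1+4m)t_0$. Together with (17), this gives
$$\|v\|_p^p\le\big(8+64(1+4m)^p\big)\|\delta\|_p^p\le72(1+4m)^p\|\delta\|_p^p .$$
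For a uniform design, the same two tail bounds give the case $p=\infty$.

Finally, if $\nu\{\delta\ne0\}\le1/64$, then $t_0=0$ and $v_-=0$ almost everywhere. By (17), $\nu\{v\ne0\}\le8\nu\{\delta\ne0\}$. Otherwise $\nu\{v\ne0\}\le1<64\nu\{\delta\ne0\}$. ∎

## E Proof of Theorem 6

We use two known bounds.

1. Convex functions on the unit cube that are bounded by $B$ have $L^2$ bracketing entropy at most $C_d(B/\epsilon)^{d/2}$ at scale $\epsilon$ [Gao & Wellner, 2017].
2. Suppose a class is uniformly bounded by $B$ and has $L^2$ bracketing entropy at most $(B/\epsilon)^\alpha$, where $\alpha>2$. Then the expected supremum of the absolute difference between empirical and true means is at most $C_\alpha Bn^{-1/\alpha}$. This is the standard bracketing chaining bound [Birgé & Massart, 1993; van de Geer, 2000, Chapter 5].

Let $\mathcal F=\{g\in\mathcal W_\rho:|g|\le L_d\}$. It is a translate of a class of convex functions bounded by $L_d+d\rho$. The squared loss is bounded and Lipschitz on the relevant range. Hence the second bound applies to the loss class with $\alpha=d/2$ and $B=C_d(1+\rho)$.

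Theorem 3 with $w=0$ gives $\|P_\rho f\|_\infty\le L_d-1$, so $P_\rho f\in\mathcal F$. By (1) and the empirical optimality of $\hat f$,
$$\mathsf E\|\hat f-P_\rho f\|_2^2\le\mathsf E\|\hat f-f\|_2^2-\|P_\rho f-f\|_2^2\le C_d(1+\rho)n^{-2/d}.$$
For $p\le2$, the $L^p$ norm is at most the $L^2$ norm. For $p>2$,
$$\|\hat f-P_\rho f\|_p\le(2L_d)^{1-2/p}\|\hat f-P_\rho f\|_2^{2/p}.$$
Jensen's inequality, the triangle inequality and Theorem 4(b) complete the proof. ∎
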